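# The Möbius Function of the Subsumption Order over Regular Patterns

Claude

*Autonomous unpublished manuscript*

**Abstract**

Motif discovery by minimal multiple generalization searches regular patterns in their subsumption order. The Möbius function of this order, which is its rule of inclusion and exclusion, is known for two extreme subclasses, subsequences and substrings. This paper determines it for all regular patterns, extended and nonextended, by formulas that can be evaluated in polynomial time. The formulas remain valid when some symbols stand for classes of others, but the function is then #P-hard. The answer is arithmetic even for one letter. Between the extended patterns ${\ast}a^n{\ast}$ and ${\ast}aa{\ast}$, the value is minus the number-theoretic Möbius function of $n$. The homology of this interval is free, and its rank is the number of ordered factorizations of $n$. If only three variables are allowed, the value for a prime $n$ becomes the integer nearest to $n/3$.

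## 1 Introduction

A *regular pattern* describes a motif as a sequence of constant blocks separated by gaps, each gap being a variable that we write as $\ast$. Arimura, Fujino, Shinohara and Arikawa [1] discover protein motifs by descending the subsumption order of these patterns through one-step refinements. Their hypotheses are unions, and they report the accuracy of each member beside that of the union. Ordinary inclusion and exclusion does not express the accuracy of a union by those of single patterns, because an intersection of pattern languages is seldom a pattern language. Möbius inversion over the subsumption order does. This paper asks what the Möbius function of that order is.

Work on the order in learning theory has concentrated on compactness [13, 16]. In combinatorics, Björner found the Möbius function for the patterns ${\ast}a_1{\ast}\cdots{\ast}a_n{\ast}$, the *subword order* [3], and for the patterns ${\ast}w{\ast}$, the *factor order* [4]. In both orders every interval has homology in at most one dimension. Sagan and Vatter [12] and McNamara and Sagan [8] extended the first formula to partially ordered alphabets, and Willenbring [17] extended the second to alphabets ordered as rooted forests. Smith [14] gave a recursion for general pattern posets, and Bernini and Ferrari [2] obtained partial results for permutations with adjacency constraints. We know of no earlier formula for strings in which blocks and gaps mix freely.

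We give such formulas for extended and nonextended patterns, over any partially ordered alphabet. They include the subword orders of [3, 12, 8] as special cases. An ordered alphabet lets a pattern use amino acids together with the hydropathy classes of [1]. We show that this is exactly where computation becomes hard: the Möbius function of extended patterns is polynomial time computable if no two symbols are comparable, and #P-hard otherwise.

Then we study runs of one letter. Their intervals are chains in the subword and factor orders, but here they reflect the factorization of the run length, as Table 1 shows. We determine their integral homology completely.

| $n$ | 3 | 4 | 5 | 6 | 7 | 8 | 9 | 10 | 11 | 12 |
|---|---|---|---|---|---|---|---|---|---|---|
| at most 2 variables | −1 | 0 | 0 | 0 | 0 | 0 | 0 | 0 | 0 | 0 |
| at most 3 variables | 1 | −1 | 2 | −3 | 2 | 1 | 0 | −6 | 4 | 3 |
| no bound | 1 | 0 | 1 | −1 | 1 | 0 | 0 | −1 | 1 | 0 |
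| rank of homology, no bound | 1 | 2 | 1 | 3 | 1 | 4 | 2 | 3 | 1 | 8 |

Table 1: The Möbius function between the extended patterns ${\ast}a^n{\ast}$ and ${\ast}aa{\ast}$ in three hypothesis spaces. The last row is the total rank of the reduced homology of the open interval.

Our use of noncommutative series follows Björner and Reutenauer [6], and cutting strings at first occurrences is a standard device [7]. Quillen fibers were applied to pattern posets in [14], and the link between intervals and bar complexes is familiar from [9].

## 2 Subsumption Orders

In this section, we define the orders and their Möbius functions. We write $\sharp A$ for the size of a set $A$, and $[C]$ for 1 or 0 according as a condition $C$ holds or fails.

Let $\Sigma$ be a finite alphabet with a partial order $\preceq$, where $a\preceq b$ means that $b$ is a class containing $a$. We call $\Sigma$ *plain* if distinct symbols are incomparable, which is the setting of [1]. Constant strings of equal length are compared symbol by symbol.

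A *pattern* is a string over $\Sigma\cup\{\ast\}$. It is *canonical* if it does not contain ${\ast}{\ast}$. For $q=w_0{\ast}w_1{\ast}\cdots{\ast}w_n$ with constant strings $w_j$, we write $p\preceq q$, and call $q$ a *generalization* of $p$, if
$$p=w_0't_1w_1'\cdots t_nw_n'$$
for some $w_j'\preceq w_j$ and some patterns $t_j$. The *extended order* is this relation on canonical patterns, with empty $t_j$ allowed. The *nonextended order* is this relation on all patterns, with every $t_j$ nonempty. In both, each pattern has finitely many generalizations.

**Definition.** The *Möbius function* $\mu$ of the extended order is the unique solution of
$$\sum_{r\succeq p}\mu(r,q)=[p=q].\tag{1}$$
In the same way we define $\mu'$ for the nonextended order, and $\mu_m$ for the extended order on patterns with at most $m$ variables. The number-theoretic Möbius function is denoted by $\mu_{\mathbb N}$.

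Let $L(q)$ be the set of constant strings $w\preceq q$, and let $L(P)$ be the union of these languages over a set $P$ of patterns. Let $\gamma(q)$ be the sum of $\mu(q,r)$ over all $r$ that have a generalization in $P$. By (1), every finite sample $S$ satisfies
$$\sharp(S\cap L(P))=\sum_q\gamma(q)\,\sharp(S\cap L(q)).$$
This is the rule of inclusion and exclusion mentioned above.

## 3 Inversion Formulas

In this section, we reduce $\mu$ and $\mu'$ to a relation between overlapping and disjoint occurrences of a single block.

A string $v\in\Sigma^+$ *occurs* in $p$ wherever $p$ has a constant substring $v'\preceq v$. Let $C_v(p)$ be the largest number of disjoint occurrences of $v$ in $p$. Let $N_u(p)$ be the number of places, possibly overlapping, where $p$ has a substring equal to $u\in\Sigma^+$.

Occurrence is a partial order on $\Sigma^+$. We have $C_w(w)=1$, and $C_v(w)=0$ unless $v$ occurs in $w$. Hence the triangular system
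$$N_u(w)=\sum_{v\in\Sigma^+}\kappa(v,u)\,C_v(w)\qquad(w\in\Sigma^+)\tag{2}$$
defines unique integers $\kappa(v,u)$. By induction, $\kappa(v,u)=0$ unless $u$ occurs in $v$. Both sides of (2) are additive over constant blocks, so (2) holds for every pattern in place of $w$.

We work with formal integer series in the noncommuting symbols of $\Sigma\cup\{\ast\}$, subject to ${\ast}{\ast}=0$. The monomials are the canonical patterns. Put
$$E_u=\sum_{v\in\Sigma^+}\sum_{r\ge1}\kappa(v,u)\,({\ast}v)^r,\qquad G=\Bigl(1+\sum_{a\in\Sigma}E_a\Bigr)^{-1}.$$
For a constant string $w$, let $w^\flat$ be obtained by replacing each symbol $a$ with $\sum_b\mu_\Sigma(b,a)\,b$, where $\mu_\Sigma$ is the Möbius function of $\Sigma$. Thus $w^\flat=w$ if $\Sigma$ is plain. Define $\Phi(w)=w^\flat$ and, for $k\ge1$,
$$\Phi(u_0{\ast}u_1{\ast}\cdots{\ast}u_k)=u_0^\flat\,(GE_{u_1})\cdots(GE_{u_{k-1}})\,G\,{\ast}\,u_k^\flat .$$

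**Theorem 1** *For every canonical pattern $q$,*
$$\sum_p\mu(p,q)\,p=\sum_J(-1)^{\sharp J}\,\Phi(q_J),$$
*where $J$ ranges over the sets of variables of $q$, and $q_J$ is obtained by erasing the variables in $J$.*

*Proof.* Let $Z$ be the linear operator on series with $Z(q)=\sum_{p\preceq q}p$. By (1), it suffices to show that $Z$ sends the right-hand side to $q$.

Put $A=\sum_{a\in\Sigma}a$. Then $\Omega=(1-A-{\ast})^{-1}$ is the sum of all canonical patterns. Let $F_v$ be the sum of those in which $v$ occurs at the right end and nowhere else, and let $\bar w=\sum_{w'\preceq w}w'$. Matching each inner block as early as possible cuts a subsumed pattern in exactly one way, so
$$Z(w{\ast}v_1\cdots{\ast}v_j{\ast}z)=\bar w\,F_{v_1}\cdots F_{v_j}\,\Omega\,\bar z.\tag{3}$$

The coefficient of $p$ is $[C_v(p)\ge r]$ in $F_v^r\Omega$, and it is $N_u(p)$ in $\Omega u\Omega$. Applying (2) and cancelling the invertible right factor $\Omega$, we get
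$$\sum_v\sum_{r\ge1}\kappa(v,u)F_v^r=\Omega u.$$
Thus the substitution ${\ast}v\mapsto F_v$ in (3) sends $E_u$ to $\Omega u$ and $G$ to $(1+\Omega A)^{-1}$. Moreover,
$$(1+\Omega A)^{-1}\Omega=(\Omega^{-1}+A)^{-1}=(1-{\ast})^{-1}=1+{\ast}.$$
Since the bar undoes $\flat$, it follows that
$$Z\Phi(u_0{\ast}\cdots{\ast}u_k)=u_0(1+{\ast})u_1\cdots(1+{\ast})u_k.$$
In the signed sum over $J$, each variable of $q$ therefore contributes $(1+{\ast})-1={\ast}$. The sum is $q$. ∎

The patterns ${\ast}a_1{\ast}\cdots{\ast}a_n{\ast}$ are closed under generalization. On them, Theorem 1 computes the function studied in [3, 12, 8].

Next, we treat nonextended patterns and drop the relation ${\ast}{\ast}=0$. Let $C_v'(p)$ be the largest number of occurrences of $v$ in $p$ with at least one symbol between any two. Define $\kappa'$ by (2) with $C'$ in place of $C$, and put
$$D_\varepsilon={\ast},\qquad D_u=(1-{\ast})\sum_{v\in\Sigma^+}\sum_{r\ge1}\kappa'(v,u)({\ast}v)^r\quad(u\ne\varepsilon).$$
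Define $\Phi'(w)=w^\flat$ for a constant string $w$ and, for $k\ge1$,
$$\Phi'(u_0{\ast}\cdots{\ast}u_k)=u_0^\flat\,D_{u_1}\cdots D_{u_{k-1}}\,(1-{\ast})\,{\ast}\,u_k^\flat .$$

**Theorem 2** *For every pattern $q$,*
$$\sum_p\mu'(p,q)\,p=\sum_s(-1)^{j(s)}\,\Phi'(s),$$
*where $s$ ranges over the patterns obtained from $q$ by replacing some $j(s)\ge0$ variables with single constant symbols.*

*Proof.* Put $Y=A+{\ast}$ and $\Omega=(1-Y)^{-1}$. Define $Z$ and $F_v$ as before, now for the nonextended order, and let $F_\varepsilon=1$. Each variable consumes at least one symbol. So (3) holds with $YF_v$ in place of each $F_v$ and $Y\Omega$ in place of $\Omega$.

The coefficient of $p$ in $F_v(YF_v)^{r-1}\Omega$ is $[C_v'(p)\ge r]$. As before, this gives
$$\sum_v\sum_{r\ge1}\kappa'(v,u)(YF_v)^r=Y\Omega u.$$
The substitution ${\ast}v\mapsto YF_v$ therefore sends every $D_u$ to $Yu$. The final factor $(1-{\ast}){\ast}$ becomes $(1-Y)Y\Omega=Y$. Hence $Z\Phi'(u_0{\ast}\cdots{\ast}u_k)=u_0Yu_1\cdots Yu_k$. In the signed sum, each variable of $q$ contributes $Y-A={\ast}$. ∎

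Taking the coefficient of ${\ast}w{\ast}$ in the two formulas, we obtain for $u,w\in\Sigma^+$
$$\mu({\ast}w{\ast},{\ast}u{\ast})=\kappa(w,u),\qquad\mu'({\ast}w{\ast},{\ast}u{\ast})=\kappa'(w,u).\tag{4}$$

**Corollary 3** *Over a plain alphabet, $\mu(p,q)$ and $\mu'(p,q)$ are computable in time polynomial in $|p|+|q|$.*

*Proof.* We need $\kappa(v,u)$ and $\kappa'(v,u)$ only when $u$ and $v$ are substrings of $p$. They solve unitriangular systems of order $O(|p|^2)$ with entries at most $|p|$, so they are polynomial time computable. They give the coefficient of every substring of $p$ in $E_u$ and $D_u$. The coefficients in $G$ follow by induction on length from $G=1-(\sum_aE_a)G$.

Each summand in Theorem 1 or 2 is a product with one factor for every stretch of $q$ delimited by retained variables or the ends of $q$. In Theorem 2 we also sum over the fillings of each stretch, but only fillings that are substrings of $p$ contribute. The coefficient of $p$ is thus computed by dynamic programming over pairs consisting of a retained variable of $q$ and a position of $p$. ∎

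## 4 Alphabets with Class Symbols

In this section, we show that a single class symbol makes $\mu$ hard to compute. In contrast, the formula of [8] for subword order can be evaluated in polynomial time over every fixed ordered alphabet.

**Theorem 4** *For every fixed alphabet that is not plain, computing $\mu({\ast}w{\ast},{\ast}u{\ast})$ is #P-hard.*

Given sets $S_1,\dots,S_n$ with nonempty union $V$, let $\sigma$ be the sum of $(-1)^{\sharp J}$ over all $J$ with $\bigcup_{j\in J}S_j=V$. The remaining sets $J$ form the simplicial complex generated by the faces $\{j:x\notin S_j\}$, $x\in V$, and $\sigma$ is its reduced Euler characteristic. Computing the reduced Euler characteristic of a complex from its vertices and facets is #P-hard [11, Theorem 1]. Hence so is computing $\sigma$. We first encode the covers by translates of a single set.

**Lemma 5** *In polynomial time one can construct sets $U,T$ of polynomially bounded integers, with $\min U=\min T=0$ and distinct $t_1,\dots,t_n\in T$, such that for every $I\subseteq\mathbb Z$,*
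$$U+I=U+T\iff T\setminus\{t_1,\dots,t_n\}\subseteq I\subseteq T\ \text{ and }\bigcup_{t_j\in I}S_j=V.$$

*Proof.* We begin in the free abelian group with basis $V\cup\{t_1,\dots,t_n,e_1,e_2,e_3\}$, reading the indices of the $e_k$ modulo 3. Put
$$U_0=\{x-t_j:x\in S_j\},\qquad U=U_0\cup\{e_1,e_2,e_3\},\qquad B=(U_0+\{t_1,\dots,t_n\})\setminus V.$$
Let $T$ consist of the $t_j$ and the *auxiliary* elements, which are those of $B-e_1$ and all $t_j+e_{k+1}-e_k$. Put $W=U+T$.

The *type* of an element is its component in the span of the $e_k$, and its *level* is the sum of those three coordinates. Suppose $U+\tau\subseteq W$. Since $U$ has levels $0,1$ and $W$ has levels among $-1,0,1$, there are two cases.

- *$\tau$ has level $-1$.* All elements of $W$ at level $-1$ have type $-e_1$, so $\tau$ does too. The type $e_3-e_1$ arises in $U+T$ only from $e_3+(B-e_1)$. Hence $\tau\in B-e_1$, and $\tau+e_3$ lies in no other translate of $U$ by a member of $T$.
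- *$\tau$ has level $0$.* The elements of $W$ at level 1 have the forms $t_j+e_k$, $t_j+2e_{k+1}-e_k$ and $t_j+e_{k+1}+e_{k+2}-e_k$. All three elements $\tau+e_l$ are among these, so the $e$-coordinates of $\tau$ lie in $\{-1,0,1\}$. Thus $\tau=t_j$, or $\tau=t_j+e_l-e_k$ with $l\ne k$. In the latter case the element $\tau+e_l$ forces $l=k+1$, and it lies in no other translate.

So $U+I=W$ implies that $I\subseteq T$ and that $I$ contains all auxiliary elements. The auxiliary translates cover $B$ and all $t_j+e_k$, and they miss $V$. Their union is therefore $W\setminus V$. Since $(U+t_j)\cap V=S_j$, the equivalence holds in the free group.

Let $N$ be the rank of the group and $K=16N^{14}$. Map the $j$-th basis element to the integer $\sum_{k=0}^{14}(jK)^k$. Suppose that a vector $z$ of $\ell_1$-norm at most 15 maps to zero. The sums $\sum_jz_jj^k$ for $0\le k\le14$ are smaller than $K$ in absolute value, so they all vanish. Vandermonde's determinant then gives $z=0$.

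Elements of $U$, $T$ and $W$ have norm at most 2, 4 and 6, so the map is injective on these sets. An integer shift carrying the image of $U$ into that of $W$ is the image of some $w-e_1$ with $w\in W$. Every resulting relation $w-e_1+y-w'$, with $y\in U$ and $w'\in W$, has norm at most 15, so it already holds in the free group. Hence the equivalence passes to $\mathbb Z$. Finally, translate both sets to have minimum 0. ∎

*Proof of Theorem 4.* Choose symbols $a\prec h$ with none between them. The *support* of a string over $\{a,h\}$ is the set of positions, counted from 0, that carry $a$. Put $\ell=\max(U+T)$. Let $u$ have length $4\ell$ and support $U$. Let $w$ have length $7\ell$ and support $(U+T)\cup(U+3\ell)$.

By (2) and (4), it suffices to expand $N_u$ in the functions $C_v$ on the strings $z$ that occur in $w$, and to read off the coefficient of $C_w$. Let $O_v(z)$ count all occurrences of $v$ in $z$. A symbol of $z$ that is $\preceq h$ is also $\succeq a$, and so equals $a$ or $h$. Hence
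$$N_u=\sum_{u'}(-1)^{\sharp\operatorname{supp}u'-\sharp U}\,O_{u'},$$
where $u'\in\{a,h\}^{4\ell}$ ranges over the strings whose support contains $U$.

For a string $v$ over $\{a,h\}$ and a finite set $I$ with minimum 0, let $v\vee I$ have length $|v|+\max I$ and support $\operatorname{supp}v+I$. If $|v|\ge4\ell$, any two occurrences of $v$ in $z$ overlap. Inclusion and exclusion over the nonempty sets of occurrences gives
$$O_v=C_v+\sum_{\sharp I\ge2}(-1)^{\sharp I}\,O_{v\vee I}.$$
Iterating, we see that the coefficient of $C_w$ is a signed count of the expressions $w=u'\vee I_1\vee\cdots\vee I_s$ with every $\sharp I_j\ge2$.

In such an expression, $I=I_1+\cdots+I_s$ has maximum $3\ell$. Then $\operatorname{supp}u'+3\ell\subseteq\operatorname{supp}w$, which forces $u'=u$. No translate of $U$ meets both parts of $\operatorname{supp}w$, so $I\subseteq[0,\ell]\cup\{3\ell\}$. If $s\ge2$, then $\max I_1$ and $3\ell-\max I_1$ are positive members of $I$, which is impossible. Thus $s=1$ and $I=I'\cup\{3\ell\}$ with $U+I'=U+T$. Every such $I'$ contributes, and Lemma 5 gives $\kappa(w,u)=(-1)^{\sharp T-n+1}\sigma$. ∎

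## 5 Runs of One Letter

In this section the alphabet is plain. We write the composition $(\lambda_1,\dots,\lambda_s)$ for the pattern ${\ast}a^{\lambda_1}{\ast}\cdots{\ast}a^{\lambda_s}{\ast}$. In the extended order, every generalization of such a pattern other than $\ast$ has the same form.

### 5.1 Results without a bound on variables

**Theorem 6** *For $1\le i\le n$,*
$$\mu((n),(i))=\sum_{d\mid n,\ d\ge i}\mu_{\mathbb N}(n/d),\qquad \mu'((n),(i))=\mu((n+1),(i+1)).$$

*Proof.* For $u=a^i$ and $w=a^n$ with any $n\ge0$, equation (2) reads
$$\max(n-i+1,0)=\sum_{j\ge1}\kappa(a^j,a^i)\lfloor n/j\rfloor.$$
Subtracting the equation for $n-1$ gives $[n\ge i]=\sum_{j\mid n}\kappa(a^j,a^i)$. Classical Möbius inversion and (4) prove the first formula. For the second, replace $\lfloor n/j\rfloor$ with $C'_{a^j}(a^n)=\lfloor(n+1)/(j+1)\rfloor$. ∎

In particular, $\mu((n),(2))=-\mu_{\mathbb N}(n)$ for $n\ge2$. For $n=k!$ and $i=(k-1)!$, the value is the Mertens function $\sum_{d\le k}\mu_{\mathbb N}(d)$. Björner [5] obtained that function from a complex defined by divisibility. Here it arises from substitution into strings.

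### 5.2 Results on three-variable patterns

The hypotheses reported in [1] for raw protein data have at most three variables per pattern. With two variables, the values between patterns ${\ast}w{\ast}$ are $0$ and $\pm1$ [4]. With three they are already unbounded. Let $\chi(n)=0,1,-1$ for $n\equiv0,1,2\pmod3$, respectively.

**Theorem 7** *For $n\ge2$,*
$$\mu_3((n),(2))=-\frac13\sum_{d\mid n}d\,\mu_{\mathbb N}(d)\,\chi(n/d).$$

*Proof.* Put $f(n)=\mu_3((n),(2))$, so that $f(1)=0$. Put $g(s,t)=\mu_3((s,t),(2))$, which is symmetric by reversal.

For $s'\ge t'$, the generalizations of $(s',t')$ are those of $(s')$ together with the pairs $(s,t)$ such that $t\le t'$ and $s'-t<s\le s'$. Taking differences of (1) in $t'$ gives
$$\sum_{s'-t<s\le s'}g(s,t)=-[s'=2,\ t=1]\qquad(s'\ge t).$$
Hence $g(s,1)=-[s=2]$. For $t\ge2$, the function $g(\cdot,t)$ has period $t$ and sums to zero over a period.

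Next, subtracting (1) at $(n-1)$ from (1) at $(n)$ gives
$$f(n)+\sum_{s<n}g(s,n-s)=[n=2]-[n=3].$$
We have $g(s,n-s)=g(s,n)$ for $s\ge2$, and $g(1,n-1)=g(1,n)+[n=2]-[n=3]$. Thus $f(n)=g(n,n)$ for $n\ge2$. By Euclid's algorithm, $g(s,t)=f(d)$ whenever $d=\gcd(s,t)\ge2$.

For coprime $s,t$ with $t\ge2$, write $xs-yt=1$ with $0<x<t$. We claim that
$$g(s,t)=-[\,1/3<x/t\le2/3\,].$$
The right-hand side has period $t$ in $s$ and is correct for $s=1$. By Euclid's algorithm, it remains to show that it is symmetric for $s,t\ge2$. Since $xs-yt=1$, a fraction strictly between $y/s$ and $x/t$ has denominator at least $s+t>3$. The condition is therefore equivalent to $1/3\le y/s<2/3$, that is, to $1/3<(s-y)/s\le2/3$. As $s-y$ is the inverse of $t$ modulo $s$, the claim follows.

Summing $g(\cdot,n)$ over a period now shows that $\sum_{d\mid n}\varphi(n/d)f(d)$ counts the reduced fractions with denominator $n$ in $(1/3,2/3]$, where $\varphi$ is Euler's function. Summing this over divisors, we get
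$$\sum_{d\mid n}\frac nd\,f(d)=\lfloor2n/3\rfloor-\lfloor n/3\rfloor=\frac{n-\chi(n)}3.$$
The Dirichlet inverse of $n\mapsto n$ is $n\mapsto n\mu_{\mathbb N}(n)$, which proves the formula. ∎

### 5.3 Results on homology

We return to the extended order with no bound on variables. Let $X(i,n)$ be the set of patterns strictly between $(n)$ and $(i)$. As usual, a poset is regarded as the simplicial complex of its chains, so $\mu((n),(i))$ is the reduced Euler characteristic of $X(i,n)$. The next theorem shows that the divisor sum in Theorem 6 results from cancellation among homology groups in many dimensions.

**Theorem 8** *For $2\le i<n$, the reduced integral homology of $X(i,n)$ is free. It has a basis with one element of dimension*
$$2(d-i)-2+\sum_{t=1}^s(2r_t-1)$$
*for every ordered factorization $n=d\,r_1\cdots r_s$ with $d\ge i$, $s\ge0$ and all $r_t\ge2$.*

Thus the rank for $X(2,n)$ is the number of ordered factorizations of $n$ into factors greater than 1. In particular, $X(2,n)$ has the homology of a sphere if and only if $n$ is prime.

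We use two known results. Quillen's lemma [10] says that an order-preserving map of finite posets is a homotopy equivalence if the preimage of every principal down-set is contractible. The other concerns $R_i=\mathbb Z[x]/(x^i)$. Its normalized bar complex has basis $[x^{\lambda_1}|\cdots|x^{\lambda_s}]$ with $0<\lambda_t<i$. Such an element has degree $s$ and *weight* $\sum_t\lambda_t$. The boundary multiplies adjacent entries with alternating signs.

**Theorem 9 (Tate [15])** *For $i\ge2$, the homology $\operatorname{Tor}^{R_i}(\mathbb Z,\mathbb Z)$ of this complex, with the shuffle product, has the $\mathbb Z$-basis $\eta^r/r!$ and $\xi\eta^r/r!$ $(r\ge0)$. Here $\xi$ is the class of $[x]$, and $\eta$ is the common class of the cycles $[x^j|x^{i-j}]$, $0<j<i$.*

Let $M(i,n)\subseteq X(i,n)$ consist of the compositions with at least two parts.

**Lemma 10** *For $2\le i<n$, the poset $M(i,n)$ has the homology of $S^{2r-3}$ if $n=ri$, and of $S^{2r-2}$ if $n=ri+1$. Otherwise it is acyclic.*

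*Proof.* Identify a composition of $n$ with its set $Y\subseteq\{1,\dots,n-1\}$ of cuts. The compositions with a part at least $i$ form a simplicial complex $\Delta(i,n)$, whose nonempty faces form a subposet of $M(i,n)$.

We show that this inclusion is a homotopy equivalence. Fix $\lambda\in M(i,n)$, and let $K$ be the complex of cut sets $Y$ with $Y\preceq\lambda$. For $Y\in K$, let $e(Y)$ be the right end of the leftmost run of $\lambda_1$ letters with no cut inside. Since $\lambda$ has a second part, $e(Y)<n$. By leftmost matching, adding or removing the cut at $e(Y)$ preserves both $e(Y)$ and membership in $K$.

Removing cuts cannot increase $e$, so $K_t=\{Y\in K:e(Y)\le t\}$ is a subcomplex. For $t>\lambda_1$, the faces of $K_t\setminus K_{t-1}$ are paired by toggling $t$. Deleting these pairs in decreasing size collapses $K_t$ onto $K_{t-1}$. Finally, $K_{\lambda_1}$ is a cone. So $K$ is contractible, and Quillen's lemma applies.

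In weight $n$, the bar complex of $\mathbb Z[x]$ is, up to sign and a shift of degree by 2, the augmented chain complex of the full simplex of cuts. It is therefore acyclic. The kernel of its map onto the bar complex of $R_i$ is the chain complex of $\Delta(i,n)$. The connecting homomorphism gives
$$\widetilde H_k(\Delta(i,n))\cong\operatorname{Tor}^{R_i}_{k+3}(\mathbb Z,\mathbb Z)_{\text{weight }n}.\tag{5}$$
Now apply Theorem 9. ∎

**Lemma 11** *For $i,r\ge2$ and $n=ri$, the following maps induce isomorphisms in homology:*

*(a) the map $M(i,n)\to M(ki,kn)$ that multiplies every part by $k\ge1$;*

*(b) the inclusion of the join $M(n,n+1)\star M(i,n)$ into $M(i,n+1)$.*

*Proof.* (a) Under (5), the map is induced by the ring homomorphism $R_i\to R_{ki}$ with $x\mapsto x^k$. This sends $\eta$ to $\eta$, and hence $\eta^r/r!$ to $\eta^r/r!$.

(b) The poset $M(n,n+1)$ has two points, and its reduced homology is generated by $z=(1,n)-(n,1)$. For a face $Y=(\lambda_1,\dots,\lambda_s)$ of $\Delta(i,n)$, put
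$$\Theta(Y)=\sum_{t=0}^s(-1)^t(\lambda_1,\dots,\lambda_t,1,\lambda_{t+1},\dots,\lambda_s),$$
which is a chain of $\Delta(i,n+1)$. This is the shuffle product with $[x]$. Under (5), it sends the generator $\eta^r/r!$ to the generator $\pm\xi\eta^r/r!$.

Let sd denote barycentric subdivision. The maps $Y\mapsto\operatorname{sd}\Theta(Y)$ and $Y\mapsto z\star\operatorname{sd}Y$ both anticommute with the boundary, and both send the empty face to $z$. For nonempty $Y$, both are supported in $\{\lambda\in M(i,n+1):\lambda\preceq Y\}$. These sets are cones and increase with $Y$. By the acyclic carrier lemma the two maps are chain homotopic, which proves (b). ∎

*Proof of Theorem 8.* Let $\mathcal C^k(i,n)$ be the free abelian group on the chains of $k$ steps from $(i)$ down to $(n)$. The coboundary inserts one element, with alternating signs. The cohomology in degree $k$ is $\widetilde H^{k-2}(X(i,n))$. Concatenation $\mathcal C(i,j)\otimes\mathcal C(j,n)\to\mathcal C(i,n)$ satisfies the Leibniz rule.

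Filter by the number of segments into which the one-part compositions cut a chain. This gives a multiplicative spectral sequence $(\mathcal E_k,d_k)$. The differential $d_0$ inserts only compositions with at least two parts. By Lemma 10 and the Künneth formula, $\mathcal E_1$ is free on the words leading from $i$ to $n$ in the following letters:

- $\alpha_r$ for $r\ge2$, of degree $2r-1$, leading from any $j$ to $rj$;
- $\beta_r$ for $r\ge1$, of degree $2r$, leading from any $j$ to $rj+1$.

The filtration degree of a word is its length.

*The letters $\beta_1$ and $\alpha_r$ are represented by cocycles of $\mathcal C$.* For $\beta_1$, this holds because $X(j,j+1)=M(j,j+1)$. For $\alpha_r$, it means that the restriction
$$\widetilde H^{2r-3}(X(j,rj))\to\widetilde H^{2r-3}(M(j,rj))\tag{6}$$
is onto.

There are finitely many words of degree $2r$. Each acts as $j\mapsto\rho j+\tau$, with $\tau>0$ exactly when the word contains a $\beta$. For large $j$, such a word can lead from $j$ to $rj$ only if $\rho=r$ and $\tau=0$. It would then be $\alpha_{r_1}\cdots\alpha_{r_s}$ with $r_1\cdots r_s=r$, whose degree $\sum_t(2r_t-1)$ is at most $2r-1$. So for large $j$ the differentials of $\alpha_r$ have no possible target, and (6) is onto.

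For arbitrary $j\ge2$, multiply all parts by a large $k$. This maps $X(j,rj)$ into $X(kj,rkj)$, preserving the order. Pulling back the class found there, we see from Lemma 11(a) that (6) is again onto.

*For $r\ge2$, we have $d_1\beta_r=\pm\alpha_r\beta_1$.* Consider a two-letter word of degree $2r+1$ from $j$ to $rj+1$. Let its letters act as $y\mapsto\rho y+\epsilon$ and $y\mapsto\sigma y+\delta$, with $\epsilon,\delta\in\{0,1\}$. Then
$$\rho\sigma j+\sigma\epsilon+\delta=rj+1,\qquad 2\rho+2\sigma-2+\epsilon+\delta=2r+1.$$
If $\sigma\epsilon+\delta\ne1$, the first equation and $j\ge2$ give $r>\rho\sigma$. The degree is then at most $2\rho+2\sigma\le2\rho\sigma+2\le2r$, a contradiction. So $\sigma\epsilon+\delta=1$. As there is no letter $\alpha_1$, we get $\epsilon=0$, $\delta=1$, $\rho\ge2$ and $r=\rho\sigma$. The second equation becomes $(\rho-1)(\sigma-1)=0$, so the word is $\alpha_r\beta_1$.

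This component of $d_1$ inserts the composition $(rj)$. It is dual, up to sign, to the map of Lemma 11(b), so its coefficient is $\pm1$.

*The second page.* Call a *site* of a word either a letter $\beta_r$ with $r\ge2$ or two adjacent letters $\alpha_r\beta_1$. Sites do not overlap, and switching one site between its two forms neither creates nor destroys another. Since $d_1$ is a derivation, $(\mathcal E_1,d_1)$ splits into tensor products having one acyclic factor $\mathbb Z\xrightarrow{\pm1}\mathbb Z$ for each site. Hence $\mathcal E_2$ is free on the words without sites, namely
$$\beta_1^{\,d-i}\,\alpha_{r_1}\cdots\alpha_{r_s}\qquad(n=d\,r_1\cdots r_s,\ d\ge i).$$
These words are represented by products of cocycles, so all later differentials vanish. Because $\mathcal E_2$ is free, there is no extension problem. Subtracting 2 from the degrees and applying the universal coefficient theorem completes the proof. ∎

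## 6 Conclusion

In this paper, we determined the Möbius functions of the extended and nonextended subsumption orders. For extended patterns, we showed that evaluation takes polynomial time over plain alphabets and is #P-hard over all others. We also computed the homology of the intervals between runs of one letter.

Two cases remain only partly solved. For patterns with at most $m$ variables, we have a closed form only in the case of Theorem 7, and Table 1 shows that the answer depends strongly on $m$. We have also not determined the homology of general intervals, or whether $X(i,n)$ is homotopy equivalent to a wedge of spheres. These are future problems.
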